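\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}

\title{First-order stochastic quasiconvex optimization:\\
optimal rates under Tsybakov noise condition,\\ and acceleration without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ramdas and Singh showed that a convex function with Tsybakov exponent $\kappa$ is minimized from $T$ noisy gradients at the rate $T^{-\frac{\kappa}{2\kappa-2}}$ of one-dimensional active learning, in every dimension. Their link to active learning needs only unimodality along lines, that is, quasiconvexity. We show that quasiconvex functions form a complexity class of their own. For Lipschitz functions the optimal rate is $\Theta(T^{-\frac{\kappa}{4\kappa-4}})$, exactly the square root of the convex rate. For smooth functions, convex sublevel sets alone permit acceleration. An $\varepsilon$-stationary point can be found with $\varepsilon^{-5/3-o(1)}$ exact or $\varepsilon^{-11/3-o(1)}$ noisy gradients. This beats the bounds $\varepsilon^{-2}$ and $\varepsilon^{-4}$ of gradient descent and SGD, which are optimal for general smooth functions. The convex bounds $\varepsilon^{-1}$ and $\varepsilon^{-2}$ are nevertheless out of reach: up to logarithms, every method needs $\varepsilon^{-4/3}$ exact or $\varepsilon^{-3}$ noisy gradients.
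\end{abstract}

\section{Introduction and problem setup}

This paper studies how many gradients are needed to minimize a function whose sublevel sets are convex, when the function itself need not be.

Such a function is called \emph{quasiconvex}. Equivalently, its restriction to every line is unimodal. All our functions $f:\R^d\to\R$ are continuously differentiable, with $f^*=\inf f>-\infty$, and $\|\cdot\|$ is the Euclidean norm. Quasiconvexity implies
\begin{equation}\label{qc}
f(u)\le f(x)\quad\Longrightarrow\quad \ip{\nabla f(x)}{x-u}\ge0 .
\end{equation}
We call $f$ \emph{$\beta$-smooth} if $\nabla f$ is $\beta$-Lipschitz.

A stochastic first-order oracle answers a query $x$, using fresh randomness, with unbiased estimates of $f(x)$ and $\nabla f(x)$. Each has mean squared error at most $\sigma^2$. A method may be randomized and may query anywhere. After $T$ queries it returns a point $\hat x_T$. Its \emph{function-error} is $f(\hat x_T)-f^*$, and its \emph{point-error} is $\dist(\hat x_T,X^*)$, where $X^*$ is the set of minimizers. All complexities below are worst case over $d$.

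Ramdas and Singh \cite{RS13} considered convex functions that grow like $\|x-x^*\|^\kappa$, an analogue of the Tsybakov noise condition (TNC). They found the optimal function-error $T^{-\frac{\kappa}{2\kappa-2}}$ and point-error $T^{-\frac1{2\kappa-2}}$. These are the rates for actively learning a threshold on a line \cite{CN08}. Their explanation is that, on a line, the sign of the gradient is a threshold function whose signal-to-noise ratio is set by $\kappa$. That explanation applies equally to quasiconvex functions. This raises the question: \emph{how much of the speed of convex optimization comes from convex sublevel sets alone?}

For $\kappa>1$ and $\lambda>0$ we use the gradient form of the TNC,
\begin{equation}\label{tnc}
\|\nabla f(x)\|\ge\lambda\min\{f(x)-f^*,1\}^{1-1/\kappa}\quad\text{for all }x .
\end{equation}
Let $\mathcal Q^\kappa$ be the class of $1$-Lipschitz quasiconvex functions that satisfy \eqref{tnc} and $f(0)-f^*\le1$. Let $\epsilon_T^*(\mathcal Q^\kappa)$ and $\rho_T^*(\mathcal Q^\kappa)$ be the smallest function-error and point-error that a method can guarantee with probability $2/3$, for every $f\in\mathcal Q^\kappa$ and every oracle with $\sigma=1$.

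\begin{thm}\label{lip}
There is an absolute constant $\lambda_0>0$ such that, for all $\kappa>1$ and $0<\lambda\le\lambda_0$,
\[
\epsilon_T^*(\mathcal Q^\kappa)=\Theta\big(T^{-\frac{\kappa}{4\kappa-4}}\big),\qquad
\rho_T^*(\mathcal Q^\kappa)=\Theta\big(T^{-\frac{1}{4\kappa-4}}\big).
\]
The constants depend only on $\kappa$ and $\lambda$.
\end{thm}

Under \eqref{tnc}, a small gradient implies a small function-error. For smooth functions we therefore study the task of making the gradient small, and we can drop \eqref{tnc} altogether. Our main result is the following.

\begin{thm}\label{smooth}
Let $T^*$ be the number of queries needed to find, with probability $2/3$, a point with $\|\nabla f(x)\|\le\varepsilon$, for every $\beta$-smooth quasiconvex $f$ with $f(0)-f^*\le\Delta$. Let $Q=\beta\Delta/\varepsilon^2$ exceed an absolute constant. For all $\sigma\ge0$ and every $\alpha>5/6$,
\[
c\Big[\Big(\frac Q{\log Q}\Big)^{2/3}+\frac{\sigma^2}{\varepsilon^2}\Big(\frac Q{\log Q}\Big)^{1/2}\Big]
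\ \le\ T^*\ \le\ C_\alpha\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)Q^\alpha .
\]
The method that attains the upper bound uses no function values.
\end{thm}

For general smooth functions the answer is $\Theta((1+\sigma^2/\varepsilon^2)Q)$, attained by SGD \cite{GL13,CDHS20,ACD23}. For convex functions it is $\sqrt Q+\sigma^2/\varepsilon^2$ up to logarithms \cite{AZ18,FSS19}. Theorem~\ref{smooth} separates quasiconvex functions polynomially from both. The exponents of $1/\varepsilon$ are as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & convex & quasiconvex & general\\\hline
exact gradients & $1$ & between $4/3$ and $5/3$ & $2$\\
noisy gradients & $2$ & between $3$ and $11/3$ & $4$
\end{tabular}
\end{center}
We do not determine the exact exponents in the middle column.

For $\kappa=2$, condition \eqref{tnc} is the Polyak--\L{}ojasiewicz inequality on $\{f\le f^*+1\}$, with condition number $H=\beta/\lambda^2$. That inequality alone does not allow a dependence on $H$ better than linear \cite{YFL23}. Together with convexity it allows $\sqrt H$.

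\begin{cor}\label{pl}
Let $f$ be $\beta$-smooth and quasiconvex, with $f(0)-f^*\le1$, and let \eqref{tnc} hold with $\kappa=2$. For every $\alpha>5/6$, function-error $e$ is attained with probability $2/3$ from $O(H^\alpha\log(1/e))$ exact gradients, up to powers of $\log\log(1/e)$. For a small constant $e$, every method needs $\Omega((H/\log H)^{2/3})$ queries.
\end{cor}

The classical method for quasiconvex functions is normalized gradient descent \cite{N84}. Hazan, Levy and Shalev-Shwartz \cite{HLS15} analysed it for smooth and stochastic problems, and obtained unaccelerated rates. Acceleration is known for quasar-convex functions, which satisfy $\ip{\nabla f(x)}{x-x^*}\ge\vartheta(f(x)-f^*)$ \cite{HSS20,WW23}. See \cite{SLO25} for stochastic lower bounds in that class. In Corollary~\ref{pl} the standard estimate gives only $\vartheta\approx H^{-1/2}$, and then the accelerated bound $\sqrt H/\vartheta$ is no better than that of gradient descent. We know of no earlier result that improves on gradient descent or SGD for the class in Theorem~\ref{smooth}, or that separates it polynomially from the convex class.

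The upper bound rests on a geometric observation. Normalized gradient descent finds a hyperplane that supports a high sublevel set and passes close to a much lower one. The sublevel sets in between are squeezed against this hyperplane. So $f$ is usually steep at the point of a sublevel set that comes nearest to it. Finding that point is a convex problem, which can be solved at an accelerated rate. One gradient step from there then replaces many steps of gradient descent.

The lower bounds use an intersection of convex sets whose walls move inward as the level falls. A quasiconvex function may move each wall at its own varying speed. A wall can thus be nearly flat, and hidden by noise, when a method first meets it, and become steep later.

\subsection{Summary of contributions}
\begin{itemize}
\item We give a method that is polynomially faster than the worst-case bounds of gradient descent and SGD on every smooth quasiconvex function.
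\item We prove that neither Nesterov's rate nor the convex sample complexity extends to this class.
\item We find the exact minimax rates for Lipschitz quasiconvex functions under the TNC, for all $\kappa>1$. They show that the agreement between optimization and one-dimensional active learning needs more than unimodality.
\end{itemize}

\section{From growth to a gradient TNC}

For convex functions, \eqref{tnc} is equivalent near $X^*$, up to constants, to the growth condition of \cite{RS13}; see \cite{BNPS17}. A quasiconvex function can satisfy a growth condition and still have plateaus on which the oracle carries no signal. This is why we use the gradient form, which still implies growth.

\begin{lemma}\label{growth}
If \eqref{tnc} holds and $f(x)-f^*\le1$, then $\dist(x,X^*)\le\frac\kappa\lambda(f(x)-f^*)^{1/\kappa}$.
\end{lemma}
Lemmas stated without proof are proved in the Appendix.

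\subsection{What survives in 1-D}
On a line, nothing is lost by dropping convexity. Bisect $[-\kappa/\lambda,\kappa/\lambda]$ for $O(\log T)$ steps. At each midpoint, estimate $f'$ by a median of means to accuracy $\delta=O(\log T/\sqrt T)$. If an estimate has size at most $\delta$, stop, since \eqref{tnc} bounds the function-error by $(2\delta/\lambda)^{\kappa/(\kappa-1)}$. Otherwise its sign is correct and the bisection continues. With Lemma~\ref{growth}, this gives both convex rates up to logarithms.

Ramdas and Singh asked for a generic reduction between optimization and active learning, and gave one for smooth uniformly convex functions in \cite{RS13b}. By Theorem~\ref{lip}, no reduction that relies only on unimodality and the TNC can preserve the one-dimensional rate with constants independent of $d$.

\section{Lower bounds using moving walls}\label{lower}

One construction gives all our lower bounds. It has $M$ blocks of $m$ hidden coordinates each. Within a block we use a smoothed maximum with decreasing offsets, as in \cite{NY83,GN15}. We hide each new coordinate behind a rare event, as in \cite{ACD23}. The new ingredient is that the slope of a block varies with the level.

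Fix integers $1\le m\le M$ with $M\ge8$, and put
\[
N=mM,\quad \gamma=\sqrt N,\quad \tau=10N,\quad t_b=4\tau b,\quad \Lambda=4\tau M,\quad q=3+\lceil\log N\rceil .
\]
For $y\in\R^n$ with $n\le N+1$, let $\smax(y)$ be the unique $s$ with $\sum_i(1+y_i-s)_+^q=1$. For $b=1,\dots,M$, define the slope $w_b$ and the position $c_b$ of block $b$ by
\[
\frac1{w_b(t)}=\frac1\gamma+\frac1{\sqrt m}\sech\frac{t-t_b}{4\tau},\qquad
c_b(t)=\int_{t_b}^t\frac{ds}{w_b(s)} .
\]
For $z\in\R^N$ write $z_{b,l}=z_{(b-1)m+l}$. With one more variable $r\in\R$, define
\begin{align*}
U_b&=w_b(t)c_b(t)+w_b(t)^2\smax\Big(\frac{-z_{b,l}-3l\sqrt m}{w_b(t)}\Big)_{l=1}^m\qquad(1\le b\le M),\\
U_0&=t+2\gamma(r-6\Lambda),\qquad\qquad G(t,z,r)=\smax(U_0/\tau,\dots,U_M/\tau).
\end{align*}
The equation $G=0$ has a unique solution $t(z,r)$; see the proof of Lemma~\ref{props}. Set
\[
F(z,r)=\varphi(\Lambda-t(z,r)),\qquad \varphi(v)=\int_0^v\min\{s_+/\Lambda,1\}^{\kappa-1}ds .
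\]
For an injection $\iota:[N]\to[d]$, let $f_\iota(x)=F(z,r)$, where $z_i=x_{\iota(i)}$ and $r=\sqrt{\|x\|^2+\gamma^2}$. Call $x$ \emph{far} if $r\ge18\Lambda$. Call $x$ \emph{unfinished} if it is far, or if $|z_i|\le1/4$ for all $i>N/2$.

\begin{lemma}\label{props}
There are absolute constants $c,C>0$, and a constant $c_\kappa>0$, for which the following hold.
\begin{enumerate}
\item[(a)] $f_\iota$ is $C^1$, quasiconvex and $3\gamma$-Lipschitz, with minimum $0$ and $f_\iota(0)\le\Lambda$. If $\kappa=2$, it is $Cq$-smooth.
\item[(b)] $\|\nabla f_\iota\|\ge c\min\{\gamma,(f_\iota/\Lambda)^{1-1/\kappa}\}$ everywhere.
\item[(c)] If $j<N$ and $|z_i|\le1/4$ for all $i>j$, then $|\partial F/\partial z_{j+1}|\le3\sqrt m$ and $\partial F/\partial z_i=0$ for $i\ge j+2$. Near a point with $r\ge\max\{18\Lambda,\|z\|\}$, $F$ does not depend on $z$.
\item[(d)] If $x$ is unfinished, then $f_\iota(x)\ge c_\kappa\Lambda$. If also $m=1$, then $\dist(x,X^*)\ge c\Lambda$.
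\end{enumerate}
\end{lemma}

\begin{lemma}\label{hide}
Let $0<p\le1$ and $T\le N/(20p)$. For $d$ large enough, the functions $f_\iota$ have oracles with gradient variance at most $16m/p$, and with value variance below any prescribed positive number, such that the following holds. For every method with $T$ queries there is an $\iota$ for which the output is unfinished with probability at least $3/4$. If $p=1$, the oracles are exact.
\end{lemma}
\begin{proof}
Fix a small $\upsilon\in(0,1/4]$. At a query $x$, let $j$ be the largest index with $|z_j|>\upsilon$, or $0$ if there is none. Let $z'$ be $z$ with the coordinates after $j$ set to zero. Put $Y=(f_\iota(x),\nabla f_\iota(x))$ and
\[
Y'=\Big(F(z',r),\ \sum_{i\le j}\partial_iF(z',r)\,e_{\iota(i)}+\partial_rF(z',r)\,\frac xr\Big).
\]
The oracle tosses a coin with success probability $p$. It returns $Y'+(Y-Y')/p$ on a success, and $Y'$ otherwise. This is unbiased.

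At far points $Y'=Y$, by (c). The other points give a bounded set of $(z,r)$, on which $F$ and $\nabla F$ are uniformly continuous. For small $\upsilon$, part (c) then shows that the gradient parts of $Y$ and $Y'$ differ by at most $3\sqrt m+1$. The value parts differ by as little as we wish. This gives the variance bounds.

Draw $\iota$ uniformly, and let $J_k$ count the successes among the first $k$ queries. Treat the output as query $T+1$. Call query $k$ \emph{lucky} if it is not far and $|z_i|>\upsilon$ for some $i>J_{k-1}$. By (c), the answer to a query that is not lucky is a function of the query, the coins and $\iota(1),\dots,\iota(J_k)$.

Consider the run in which every query is answered by this function. It agrees with the true run up to the first lucky query. In it, query $k$ depends on $\iota$ only through its first $J_{k-1}$ values. A point that is not far has at most $(18\Lambda/\upsilon)^2$ coordinates of size above $\upsilon$. So some query is lucky with probability at most $(T+1)N(18\Lambda/\upsilon)^2/(d-N)$, which is below $1/10$ for large $d$. Also $\Pr(J_T>N/2)\le1/10$, by Markov's inequality. Outside these two events the output is unfinished. Averaging over $\iota$ completes the proof.
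\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{lip}}
Take $m=1$, $N=M=8+\lceil\sqrt{40T}\rceil$ and $p=2/N$, so that $T\le N/(20p)$. Define $e$ by $e^{1-1/\kappa}=1/\gamma$, and let
\[
f(x)=\frac e\Lambda\,f_\iota\Big(\frac{\Lambda x}{3\gamma e}\Big).
\]
Gradients are scaled by $1/(3\gamma)$. Hence $f$ is $1$-Lipschitz, $f(0)\le e\le1$, and the gradient variance is at most $16/(9Np)<1$. By Lemma~\ref{props}(b), $\|\nabla f\|\ge\frac c3\min\{1,f^{1-1/\kappa}\}$. So $f\in\mathcal Q^\kappa$ for $\lambda\le\lambda_0:=c/3$.

By Lemmas~\ref{props}(d) and~\ref{hide}, with probability $3/4$ the function-error is at least $c_\kappa e$ and the point-error is at least $3c\gamma e=3ce^{1/\kappa}$. Finally, $e=N^{-\frac\kappa{2\kappa-2}}=\Theta(T^{-\frac\kappa{4\kappa-4}})$. \qed

\subsection{Smooth lower bounds}
Take $\kappa=2$. By (b) and (d), $\|\nabla f_\iota\|\ge c'$ at unfinished points, for an absolute $c'>0$. Let $f(x)=shf_\iota(x/h)$, with $s=2\varepsilon/c'$ and $h=Cqs/\beta$. Then $f$ is $\beta$-smooth, and its gradient exceeds $\varepsilon$ at the rescaled unfinished points. Also $f(0)-f^*\le sh\Lambda\le\Delta$, provided that $qmM^2\le c''Q$ for a small absolute $c''$.

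Choosing $m=M=\Theta((Q/\log Q)^{1/3})$ and $p=1$ in Lemma~\ref{hide} gives the first term of the lower bound in Theorem~\ref{smooth}. Choosing $m=1$, $M=\Theta((Q/\log Q)^{1/2})$ and $p=\min\{1,16s^2/\sigma^2\}$ gives the second.

For Corollary~\ref{pl}, take $m=M$, $p=1$ and $f(x)=f_\iota(x/h)/\Lambda$. This function satisfies \eqref{tnc} with $\lambda=c/(h\Lambda)$, and it is $Cq/(h^2\Lambda)$-smooth. Its condition number is $O(qM^3)$, and function-error below $c_2$ requires $\Omega(M^2)$ queries. \qed

\section{Upper bounds using the geometry of sublevel sets}\label{upper}

\subsection{Proof of the upper bounds in Theorem~\ref{lip}}
Here it suffices to run SGD in epochs, as in \cite{HK11,RS13}, and to use the inscribed-ball argument of \cite{N84}. Let $x^*\in X^*$. Since $f$ is $1$-Lipschitz, $f\le f(x)$ on the ball of radius $f(x)-f^*$ about $x^*$. So \eqref{qc} gives
\[
\ip{\nabla f(x)}{x-x^*}\ge\|\nabla f(x)\|\,(f(x)-f^*)\ge0 .
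\]
Put $\nu=1-1/\kappa$. Suppose an epoch starts with function-error at most $2e\le1$. By Lemma~\ref{growth}, some $x^*$ is within $R=\kappa(2e)^{1/\kappa}/\lambda$ of the start. Run $n$ steps of SGD with step size $R/\sqrt n$, and return a uniformly random iterate $x$. Expanding the squared distance to $x^*$ gives $\E\ip{\nabla f(x)}{x-x^*}\le3R/(2\sqrt n)$. By \eqref{tnc} and Markov's inequality,
\[
\Pr(f(x)-f^*>e)\le\frac{3R}{2\sqrt n\,\lambda e^{1+\nu}}=O(e^{-2\nu}/\sqrt n).
\]
In epoch $i=1,\dots,I$ use $e=2^{-i}$ and $n=\lceil C2^{2\nu(I+i)}\rceil$. The failure probabilities are $O(C^{-1/2}2^{-\nu(I-i)})$, and their sum is at most $1/3$ for large $C$. So $O(2^{4\nu I})$ queries give function-error $2^{-I}$. Lemma~\ref{growth} then gives the point-error. \qed

\subsection{Proof of the upper bound in Theorem~\ref{smooth}}

Rescale so that $\beta=1$ and $\varepsilon=4$. A \emph{batch} is an average of $\lceil1+\sigma^2\rceil$ queries at one point, so its variance is at most $1$. We count batches.

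Let $L\ge2+\log Q$ be a confidence parameter. The notation $\tO$ hides constants and powers of $L$. ``With high probability'' (w.h.p.) means with failure probability $e^{-CL}$, where the constant $C$ is as large as we need. Each procedure makes polynomially many calls in $Q$ and $L$, so union bounds preserve such statements.

A geometric median of means \cite{M15} estimates a gradient to accuracy $\delta\le1$, w.h.p., from $O(L/\delta^2)$ batches. Write $\tilde g(x)$ for such an estimate with $\delta=1$. Whenever $\|\tilde g(x)\|\le3$, the whole method \emph{halts} and outputs $x$, which satisfies $\|\nabla f(x)\|\le4$.

Say that $\mathsf D(\alpha)$ holds if there is a procedure with the following guarantee for all $x$ and all $Q\ge1$. It uses $\tO(Q^\alpha)$ batches, and w.h.p.\ it either halts or returns a point $y$ with
\[
f(y)\le f(x)-Q,\qquad\|y-x\|=\tO(Q).
\]
If the method does not halt at $x$, a unit step along $-\tilde g(x)$ lowers $f$ by at least $3/2$. So $\mathsf D(1)$ holds.

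\begin{thm}\label{boot}
If $5/6<\alpha\le1$ and $\mathsf D(\alpha)$ holds, then $\mathsf D(\alpha')$ holds for $\alpha'=\frac{8\alpha}{3+6\alpha}$.
\end{thm}

The exponents $1,\frac89,\frac{64}{75},\dots$ decrease to $5/6$. If we request a decrease larger than $f(0)-f^*$, the procedure must halt w.h.p. This proves the upper bound in Theorem~\ref{smooth}. For Corollary~\ref{pl}, apply that bound successively with $\Delta=2^{-i}$ and $\varepsilon=\lambda\sqrt{\Delta/2}$. Each call has $Q=2H$ and, by \eqref{tnc}, halves the bound on the function-error.

We now prove Theorem~\ref{boot}. We may assume that $Q$ exceeds any fixed power of $L$, since otherwise $\mathsf D(1)$ suffices. Move the starting point to $0$, and write $B(R)$ for the ball of radius $R$ about $0$. We need two tools. The first replaces function values.

\begin{lemma}[Compare]\label{compare}
Let $\|y-x\|\le2r$ and $0<b\le a/4$. From $\tO(1+r\sqrt a/b+r^2/b^2)$ batches, a procedure $\mathrm{Compare}(x,y,a,b)$ w.h.p.\ does one of the following:
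\begin{itemize}
\item it returns a \emph{low point}, meaning a point $w\in[x,y]$ with $f(w)\le f(x)-a$;
\item it correctly reports that $f(y)\ge f(x)+a$;
\item it estimates $f(y)-f(x)$ to within $b$, and in this case $|f(y)-f(x)|<3a$.
\end{itemize}
\end{lemma}

In particular, Compare returns a low point whenever $f(y)\le f(x)-3a$.

The second tool supplies the acceleration. It reduces a convex penalty $P$ while nearly keeping the level of $f$. The sum $f+P$ need not be quasiconvex. But if $P(u)=0$ and $f(u)\le f(y)$, then \eqref{qc} gives $\ip{\nabla(f+P)(y)}{y-u}\ge P(y)$, and this is enough for a momentum method.

\begin{lemma}[Trade]\label{trade}
Let $P\ge0$ be a known convex $2$-smooth function. Let $1\le\sqrt b\le r=\tO(Q)$ and $P(x)\le16b\le A=\tO(b)$, and suppose $\{P\le A\}\subseteq B(r)$. From $\tO(r/\sqrt b+r^2/b^2)$ batches, a procedure returns a point $y$ with $P(y)\le A$. If some $u$ has $P(u)=0$ and $f(u)\le f(x)-3A$, then with probability at least $1/2$,
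\[
\text{(i)}\ \ P(y)\le4b\ \text{ and }\ f(y)\le f(x)+C_1b,\qquad\text{or}\qquad
\text{(ii)}\ \ f(y)\le f(x)-A+C_1b .
\]
Here $C_1$ is an absolute constant.
\end{lemma}

\paragraph{Parameters.} Put $a_0=Q^{2/(1+2\alpha)}$, which lies in $[Q^{2/3},Q^{3/4}]$. Choose $1\le\Gamma=\tO(1)$ so that $\mathsf D(\alpha)$, when asked for a decrease $a_0$, moves at most $\Gamma a_0$. Set
\[
N=\lceil Q^{\alpha'}\rceil,\quad R_0=120\Gamma Q,\quad r=3R_0,\quad D=50R_0/\sqrt N,\quad I=2\lceil\log_2r\rceil+2 .
\]
The \emph{scales} are $a=2a_0,4a_0,\dots,a_{\max}$, where $a_{\max}$ is the first one that is at least $4Q$. Put
\[
b(a)=\frac a{10^6+2(I+1)(C_1+2)},\qquad
J=1+\Big\lceil\sum_a\Big(33+\frac{297D}{\sqrt{b(a)}}\Big)\Big\rceil,\qquad \ell=Ja_0 .
\]
Then $J=\tO(1+D/\sqrt{a_0})$. Since $\alpha'>5/6$, we have $\ell=\tO(Q^{23/24})$. As $Q$ is large,
\[
27D\le\ell\le Q,\qquad 6\le6\sqrt{b(a)}\le D\le R_0/2 .
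\]
Algorithm~\ref{alg} describes one attempt. We show that an attempt halts or returns a low point with probability at least $1/3$. Then $O(L)$ independent attempts establish $\mathsf D(\alpha')$.

\begin{algorithm}[t]
\caption{One attempt at lowering $f$ by $Q$, starting from $0$}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $R$ uniformly from $[R_0,2R_0]$.
\STATE Run $N$ steps of normalized SGD in $B(R)$. Let $\bar x$ be a uniformly random iterate.
\STATE Estimate the direction $n$ of $\nabla f(\bar x)$, and form the function $h$ of \eqref{h}.
\STATE Set $x=0$ or $x=\bar x$, by a fair coin.
\FOR{$2J$ rounds}
\STATE Run $\mathrm{Jump}(x,a)$ for every scale $a$.
\STATE If some scale succeeds, replace $x$ by the output of the largest such scale.
\STATE Otherwise use $\mathsf D(\alpha)$ to lower $f(x)$ by $a_0$.
\ENDFOR
\STATE Run $\mathrm{Compare}(0,x,Q,Q/4)$, and return its low point if it finds one.
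\end{algorithmic}
\end{algorithm}

\paragraph{Step 1: a shallow cut.} Let $u_R$ minimize $f$ on $B(R)$, and put $f_R=f(u_R)$. Line 2 starts at $x_0=0$ and iterates
\[
x_{k+1}=\Pi_{B(R)}\Big(x_k-\frac R{\sqrt N}\,\frac{\hat g_k}{\|\tilde g(x_k)\|}\Big),
\]
where $\hat g_k$ is a fresh batch. In the analysis, stop this process at a halt or at an inaccurate $\tilde g$. Until then, $\|\nabla f(x_k)\|/\|\tilde g(x_k)\|\in[2/3,4/3]$, and $\hat g_k/\|\tilde g(x_k)\|$ has second moment at most $2$. Expanding $\|x_{k+1}-u_R\|^2$ gives
\[
\E\sum_k\Big\langle\frac{\nabla f(x_k)}{\|\nabla f(x_k)\|},\,x_k-u_R\Big\rangle\le\frac94R\sqrt N .
\]
Here we used that all terms are nonnegative, by \eqref{qc}. Let $n^*=\nabla f(\bar x)/\|\nabla f(\bar x)\|$. By Markov's inequality, except with probability $1/10$, either the process stopped or
\begin{equation}\label{shallow}
0\le\ip{n^*}{\bar x-u_R}\le D .
\end{equation}
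Assume \eqref{shallow} from now on. Line 3 uses $\tO(N)$ batches to find a unit vector $n$ with $\|n-n^*\|\le D/(2R_0)\le1/4$. Then $|\ip n{\bar x-u_R}|\le3D$.

\paragraph{Step 2: the depth of a sublevel set.} Let $\Sigma=\{x\in B(R):|\ip n{\bar x-x}|\le3D\}$, which contains $u_R$. Let $Z$ be the cylinder $\Sigma+\R n$. Define
\begin{equation}\label{h}
h(x)=\ip n{\bar x-x}+\min_y\Big\{\dist(y,Z)+\frac{\|x-y\|^2}{2D}\Big\}.
\end{equation}
The second term is a Moreau envelope. It lies between $\dist(x,Z)-D/2$ and $\dist(x,Z)$, and it is invariant along $n$. So $h$ is convex, $\sqrt2$-Lipschitz and $(1/D)$-smooth. Moreover $h(x+sn)=h(x)-s$ and $h(u_R)\le3D$. We claim that
\begin{equation}\label{coercive}
f(x)\le f(\bar x)\quad\Longrightarrow\quad\dist(x,B(R))\le3h(x)+18D .
\end{equation}
To see this, write $s=\ip n{\bar x-x}$ and $\delta=\dist(x,Z)$. Then $\|x-\bar x\|\le|s|+\delta+2R$. By \eqref{qc}, $\ip{n^*}{\bar x-x}\ge0$. So if $s<0$, then $|s|\le(|s|+\delta)/4+2D$, that is, $|s|\le(\delta+8D)/3$. For either sign of $s$ it follows that
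\[
h(x)\ge s+\delta-D/2\ge(|s|+\delta)/3-5D .
\]
Since $\dist(x,\Sigma)\le|s|+\delta+3D$, this proves \eqref{coercive}.

For $t\in[f_R,f(\bar x)]$, define the \emph{depth} of the sublevel set at $t$ by
\[
\Psi(t)=\min\{h(x):f(x)\le t\}.
\]
By \eqref{coercive}, the minimum is attained in $B(R+27D)$. The function $\Psi$ is nonincreasing, with values in $[-6D,3D]$. The method never computes $\Psi$.

\paragraph{Step 3: jumping.} Where $\Psi$ is nearly constant, we can descend quickly.

\begin{lemma}[Jump]\label{jump}
Let $a$ be a scale, $b=b(a)$, $t=f(x)$ and $\|x\|\le r-a_0$. From $\tO(Q/\sqrt{a_0})$ batches, a procedure $\mathrm{Jump}(x,a)$ w.h.p.\ halts, reports failure, or returns a point $w$ with
\[
f(w)\le t-a,\qquad\|w\|\le\max\{\|x\|,R+27D\}+a_0 .
\]
W.h.p.\ it does not report failure if $[t-15a,t+a]\subseteq[f_R,f(\bar x)]$ and $\Psi(t-15a)-\Psi(t+a)\le\sqrt b$.
\end{lemma}
\begin{proof}
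\emph{The procedure.} It keeps a point $x'$, initially $x$. It passes every candidate $y$ to $\mathrm{Compare}(x,y,a,b)$, and returns at once if a low point is found.

Let $\chi(v)=v_+^2$ for $v\le2$, and $\chi(v)=4v-4$ for $v>2$. Go through the lengths $s=6\sqrt b\,2^j$ for $j=\lceil\log_2r\rceil,\dots,0$. At each length, try the following move twice. Let $B'=B(\max\{\|x'\|,R+27D\})$ and
\[
P(y)=4b\,\chi\Big(2+\frac{h(y)-h(x')}s\Big)+\frac12\dist(y,B')^2 .
\]
This function is convex, and $P(x')=16b$. Its smoothness constant is at most $16b/s^2+16b/(sD)+1\le2$. Generate $O(L)$ candidates by running Trade from $x'$ with $A=4a$. Suppose $i$ moves have been accepted so far. Accept as the new $x'$ the first candidate $y$ for which $P(y)\le4b$ and Compare returns an estimate of at most $(i+1)(C_1+2)b-b$. If there is none, keep $x'$.

After the last length, try the candidate $y=x'-\sqrt a\,\tilde g(x')/\|\tilde g(x')\|$. If no low point has been found, report failure.

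\emph{Invariants and cost.} At most $I$ moves are accepted. Each lowers $h$ by at least $s$, because $P(y)\le4b$. After $i$ accepted moves,
\[
t-3a<f(x')\le t+i(C_1+2)b\le t+a/2-C_1b .
\]
Each accepted move enlarges $B'$ by at most $\sqrt{8b}$. The sets $\{P\le A\}$ and all candidates lie within $\sqrt{8a}$ of $B'$. Since $I\sqrt{8b}+\sqrt{8a}=\tO(\sqrt Q)\le a_0$, the bound on $\|w\|$ holds and all these sets lie in $B(r)$. The cost is $\tO(Q/\sqrt a+Q^2/a^2)$. This is $\tO(Q/\sqrt{a_0})$, because $a\ge a_0\ge Q^{2/3}$.

\emph{Success.} Assume the two conditions of the lemma, and suppose that no low point is found. Let $u$ attain $\Psi(t-15a)$. Then $u\in B'$ and $f(u)\le f(x')-3A$ throughout.

Whenever $h(x')-h(u)\ge2s$, we have $P(u)=0$. So w.h.p.\ some candidate satisfies (i) or (ii) of Lemma~\ref{trade}. Outcome (ii) gives $f(y)<t-3a$, and hence a low point. A candidate with outcome (i) passes the acceptance test. So a move is accepted.

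It follows that, if $h(x')-h(u)\le4s$ before the two tries at length $s$, then $h(x')-h(u)\le2s$ after them. The first length is at least $r$, so the hypothesis holds initially. At the end, therefore, $h(x')\le h(u)+12\sqrt b$. Hence
\[
h(x'+14\sqrt b\,n)\le\Psi(t-15a)-2\sqrt b<\Psi(t+a).
\]
By the definition of $\Psi$, this forces $f(x'+14\sqrt b\,n)>t+a\ge f(x')+a/2$. Smoothness now gives $14\sqrt b\,\|\nabla f(x')\|+98b>a/2$. Since $b\le10^{-6}a$, we get $\|\nabla f(x')\|\ge35\sqrt a$. The last candidate thus has
\[
f(y)\le t+a/2-\sqrt a\,(35\sqrt a-2)+a/2<t-3a .
\]
So Compare finds a low point, which is a contradiction.
\end{proof}

\paragraph{Step 4: counting rounds.} Each round raises $\max\{\|x\|,R+27D\}$ by at most $\Gamma a_0$. So all iterates lie in $B(R+3\Gamma\ell)\subseteq B(r-a_0)$. With probability at least $1/2$, line 4 picks a point whose value is $\min\{f(0),f(\bar x)\}$. Assume that it does.

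Label a round by its largest successful scale, or by $a_0$ if there is none. Each round lowers $f$ by at least its label. If a round has label $a/2<a_{\max}$, then $\mathrm{Jump}(x,a)$ failed in it.

Fix a scale $a$, and consider the rounds with label $a/2$ that start at a level $t\ge f_R$. Their starting levels are at least $a/2$ apart. So at most $33$ of their windows $[t-15a,t+a]$ stick out of $[f_R,f(\bar x)]$. On each remaining window, $\Psi$ varies by more than $\sqrt{b(a)}$, by Lemma~\ref{jump}. These windows split into $33$ families of disjoint intervals, and the total variation of $\Psi$ is at most $9D$. Hence there are at most $33+297D/\sqrt{b(a)}$ such rounds. The sum over all scales is less than $J$.

Consequently, either some round has label $a_{\max}\ge4Q$, or the level is below $f_R$ after $J$ rounds. In the second case, the other $J$ rounds lower it by at least $\ell$. So the final point satisfies
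\begin{equation}\label{end}
f(x)\le f(0)-4Q\qquad\text{or}\qquad f_{R+3\Gamma\ell}\le f(x)\le f_R-\ell .
\end{equation}

We now use the random radius. The function $\psi(R)=\max\{f_R,f(0)-4Q\}$ is nonincreasing, with total variation at most $4Q$. Thus
\[
\E[\psi(R)-\psi(R+3\Gamma\ell)]\le3\Gamma\ell\cdot4Q/R_0=\ell/10 .
\]
Except with probability $1/10$, this difference is less than $\ell$. Since $\ell\le Q$, the second case of \eqref{end} then forces $f_R<f(0)-3Q$. In both cases $f(x)\le f(0)-3Q$, and the last line returns a point of $B(r)$ with value at most $f(0)-Q$. Apart from the w.h.p.\ events, the attempt halts or succeeds with probability at least $\frac12\cdot\frac8{10}>\frac13$.

Finally, $Q/\sqrt{a_0}=a_0^\alpha$, so each round costs $\tO(Q/\sqrt{a_0})$. An attempt therefore costs
\[
\tO\Big(N+\frac Q{\sqrt{a_0}}+\frac{Q^2}{a_0\sqrt N}\Big)
=\tO\Big(Q^{\alpha'}+Q^{\frac{4\alpha}{1+2\alpha}-\frac{\alpha'}2}\Big)=\tO(Q^{\alpha'}).
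\]
This proves Theorem~\ref{boot}. \qed

\section{Discussion and future work}

The TNC exponent determines the optimal rate for Lipschitz quasiconvex functions, as it does for convex ones, but through a different formula. Let $s=e^{1-1/\kappa}$ be the signal at function-error $e$. Lemma~\ref{hide} forces a method to discover about $s^{-2}$ directions, and each costs $s^{-2}$ queries. For a convex function the noise can be averaged across directions, so the total is $s^{-2}$ rather than $s^{-4}$.

Smoothness limits how quickly the slope of a wall can change, and our method exploits this. It needs no growth condition and no quantitative form of quasiconvexity. We regard it as a complexity result, since its constants and logarithmic factors are large.

The main open problem is to find the exact exponent of $Q$ in Theorem~\ref{smooth}. It lies in $[2/3,5/6]$ for exact gradients, and in $[1/2,5/6]$ for the noise term. One apparent loss is that every call to Jump searches the whole ball again. Our lower bounds also need high dimension, and their noise is not Gaussian. It would be interesting to know how the rate in Theorem~\ref{lip} passes from the active learning rate at $d=1$ to its square root as $d$ grows.

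\section*{Appendix}

\section*{Section 2}

\begin{proof}[Proof of Lemma~\ref{growth}]
Let $\psi=\frac\kappa\lambda(f-f^*)^{1/\kappa}$. By \eqref{tnc}, $\|\nabla\psi\|\ge1$ wherever $0<f-f^*\le1$. For $0<c<1$, let $y$ minimize the coercive function $\psi(y)+c\|y-x\|$. Then $\psi(y)\le\psi(x)$. If $\psi(y)>0$, optimality gives $\|\nabla\psi(y)\|\le c$, which is impossible. So $y\in X^*$ and $c\|y-x\|\le\psi(x)$. Now let $c\to1$.
\end{proof}

\section*{Section 3}

\begin{lemma}\label{smax}
The function $\smax$ is $C^2$, convex and nondecreasing, and $\max y\le\smax(y)<\max y+1$. Its gradient $\mathbf p$ is a probability vector supported on the \emph{active} indices, those with $y_i>\smax(y)-1$. Along a differentiable curve,
\[
\|\dot{\mathbf p}\|_1\le15q\max_{i,j\ \mathrm{active}}|\dot y_i-\dot y_j| .
\]
\end{lemma}
\begin{proof}
Let $u_i=(1+y_i-\smax(y))_+$. The bounds on $\smax$ follow from $\sum u_i^q=1$. The epigraph $\{(y,s):\sum(1+y_i-s)_+^q\le1\}$ is convex. Since $q\ge3$, the implicit function theorem gives $C^2$ regularity and $\mathbf p_i=u_i^{q-1}/\sum_ju_j^{q-1}$. Hence
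\[
\|\dot{\mathbf p}\|_1\le2q\,\frac{\sum_iu_i^{q-2}|\dot y_i-\ip{\mathbf p}{\dot y}|}{\sum_iu_i^{q-1}} .
\]
The denominator is at least $1$. By H\"older's inequality, $\sum u_i^{q-2}\le n^{2/q}\le\exp(2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{props}]
The following facts come directly from the definition of $w_b$:
\begin{gather}
w_b\le\gamma,\qquad|w_b'/w_b|\le\frac1{4\tau},\qquad|(w_b'/w_b)'|\le\frac C{\tau^2},\qquad\sum_b\frac m{w_b^2}\le8,\label{w1}\\
w_b(t)|c_b(t)|\ge|t-t_b|,\qquad w_b(t)\le2\sqrt m\ \text{ if }|t-t_b|\le2\tau .\label{w2}
\end{gather}
The sum in \eqref{w1} uses $\sum_b\sech^2(v-b)\le3$. The first bound in \eqref{w2} holds because $w_b$ increases with $|t-t_b|$. By Lemma~\ref{smax},
\begin{equation}\label{U}
0\le U_b-w_b\Big(c_b+\max_l(-z_{b,l}-3l\sqrt m)\Big)\le w_b^2\le\tau/10 .
\end{equation}

\emph{The function $t$.} At a zero of $G$ every $U_b$ is at most $0$, and $b$ is active exactly when $U_b>-\tau$. Let $\pi$ be the gradient of the outer $\smax$. For $b\ge1$, let $y$ and $\mathbf p$ be the argument and the gradient of the inner $\smax$. Put $\delta_b=\smax(y)-\ip{\mathbf p}y\in[0,1]$. Differentiation gives
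\begin{equation}\label{dU}
\nabla_zU_b=-w_b\mathbf p\ \text{ (on block $b$)},\qquad
\partial_tU_b=1+\frac{w_b'}{w_b}\big(U_b+w_b^2\delta_b\big).
\end{equation}
So $\partial_tU_b\in[3/4,5/4]$ for all active $b$, including $b=0$. Hence $\partial_tG>0$ at every zero of $G$. Also $G\to\pm\infty$ as $t\to\pm\infty$. Thus the zero $t(z,r)$ is unique and $C^2$, and $G(s,z,r)\le0$ exactly when $s\le t(z,r)$.

For fixed $s$, $G$ is convex in $x$. So $-t$ is a quasiconvex function of $x$, and so is $f_\iota$. Moreover,
\begin{equation}\label{grad}
-\nabla_xt=\frac v{\sum_b\pi_b\,\partial_tU_b},\qquad v=\sum_b\pi_b\nabla_xU_b .
\end{equation}
Since $\|\nabla_xU_b\|\le2\gamma$, both $t$ and $f_\iota$ are $3\gamma$-Lipschitz in $x$. At $x=0$ and $s=0$, every $U_b$ is at most $-\tau$, by \eqref{w2} and \eqref{U}. So $t\ge0$ at $x=0$, and $f_\iota(0)\le\Lambda$.

\emph{Smoothness.} Move $x$ at unit speed, and let dots denote total derivatives. Then $|\dot t|\le3\gamma$ and $|\dot w_b/w_b|\le1/\gamma$. For active $b$ we have $|\dot U_b|\le6\gamma$. So Lemma~\ref{smax} gives $\|\dot\pi\|_1\le Cq\gamma/\tau\le Cq/\gamma$.

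Within block $b$ we have $\dot y=-\dot z/w_b-(\dot w_b/w_b)y$, and the active entries of $y$ differ by at most $1$. Hence $\|\dot{\mathbf p}\|_1\le Cq/w_b$. The vector $\dot{\mathbf p}$ sums to zero and is supported on the active entries. So $|\dot\delta_b|=|\ip{\dot{\mathbf p}}y|\le Cq/w_b$.

By \eqref{w1} and \eqref{dU}, for active $b$ the total derivative of $\nabla_xU_b$ has norm at most $Cq$. That of $\partial_tU_b$ has size at most $Cq\gamma/\tau\le Cq/\gamma$. The same bounds hold for $b=0$, since $\|\nabla_x^2r\|\le1/\gamma$. In \eqref{grad}, the numerator thus has size at most $2\gamma$ and derivative at most $Cq$. The denominator is at least $3/4$ and has derivative at most $Cq/\gamma$. Therefore $t$ is $Cq$-smooth. If $\kappa=2$, then $\varphi'$ is $(1/\Lambda)$-Lipschitz, which adds only $9\gamma^2/\Lambda\le1$ to the smoothness constant of $f_\iota$.

\emph{Part (b).} Let $x^\circ$ have hidden coordinates $z_{b,l}=c_b(\Lambda+2\tau)+\gamma$, and let its other coordinates be zero. Since $0\le c_b(\Lambda+2\tau)\le\Lambda/\gamma+7\tau/\sqrt m$, its value of $r$ is at most $3\Lambda$. For $t\le\Lambda$ and $b\ge1$, \eqref{U} and \eqref{w1} give
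\[
U_b(t,x^\circ)\le-w_b(t)\int_t^{\Lambda+2\tau}\frac{ds}{w_b(s)}\le-\int_0^{2\tau}\exp\Big(-\frac s{4\tau}\Big)ds\le-\tau .
\]
Also $U_0(t,x^\circ)\le t-6\gamma\Lambda\le-\tau$. In particular $f_\iota(x^\circ)=0$, which completes (a). If $t\le-\Lambda$, then $w_b(t)\ge\gamma/2$. The first inequality in the display then gives $U_b(t,x^\circ)\le-\tau-|t|/2$, and this bound holds for $b=0$ too.

Now take $x$ with $t=t(x)\le\Lambda$, and put $t_-=\max\{-t,0\}$. From $U_0\le0$ we get $\|x-x^\circ\|\le9\Lambda+t_-/\gamma$. By convexity, every active $b$ satisfies
\begin{equation}\label{cvx}
\ip{\nabla_xU_b}{x-x^\circ}\ge-\tau-U_b(t,x^\circ)\ge0 .
\end{equation}
For $b=0$ the middle term is at least $4\gamma\Lambda+t_-$. Hence $\|v\|\ge\frac49\gamma\pi_0$.

Let $\mathbf e$ have entry $1/w_b(t)$ on the coordinates of block $b$, and zero elsewhere. Then $\|\mathbf e\|\le3$, and $\ip{-\nabla_xU_b}{\mathbf e}=1$ for $b\ge1$. So
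\[
3\|v\|\ge1-\pi_0-6\gamma\pi_0\ge1-16\|v\|,
\]
that is, $\|v\|\ge1/19$. If $t\le-\Lambda$, then \eqref{cvx} also gives $\|v\|\ge\frac{|t|/2}{9\Lambda+|t|/\gamma}$. With $\omega=(\Lambda-t)/\Lambda$, we conclude that
\[
\|\nabla f_\iota\|\ge c\min\{\omega,1\}^{\kappa-1}\min\{\gamma,\max\{1,\omega\}\}.
\]
Since $f_\iota/\Lambda\le\min\{\omega^\kappa,\omega\}$, part (b) follows. Where $t>\Lambda$ we have $f_\iota=0$, and there is nothing to prove.

\emph{Part (c).} Let coordinate $j+1$ be $(b,l)$. From $U_b\le0$ and \eqref{U} we get $c_b(t)\le1/4+3m^{3/2}$. By \eqref{w2}, $c_b(t_b+\tau)\ge\tau/(2\sqrt m)\ge5m^{3/2}$. Hence
\begin{equation}\label{tb}
t\le t_b+\tau .
\end{equation}
For $b'>b$, \eqref{w2} and \eqref{U} give $U_{b'}\le-3\tau+\tau/10$. So these blocks are inactive.

Suppose that $\partial F/\partial z_{b,l'}\ne0$ for some $l'\ge l$. Then block $b$ is active, and $l'$ is active within it. This gives
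\[
w_bc_b\ge w_b(c_b-z_{b,l'}-3l'\sqrt m)>U_b-w_b^2>-2\tau .
\]
By \eqref{w2} and \eqref{tb}, $|t-t_b|\le2\tau$, so $w_b\le2\sqrt m$. If $l'>l$, then $y_{l'}\le y_l-(3\sqrt m-1/2)/w_b<y_l-1$, and $l'$ would be inactive. So $l'=l$, and the derivative has size at most $\frac43w_b\le3\sqrt m$.

Now let $r\ge\max\{18\Lambda,\|z\|\}$. From $U_0\le0$ we get $t\le-2\gamma(r-6\Lambda)$. So $U_b\le t+\gamma r+\tau/10<-\tau$ for all $b\ge1$. Only $U_0$ is active, at this point and near it.

\emph{Part (d).} At a far point, $t\le0$. At any other unfinished point, \eqref{tb} holds with $b\le M/2+1$, so $t\le3\Lambda/4$. In both cases $f_\iota\ge\varphi(\Lambda/4)=c_\kappa\Lambda$.

Let $m=1$. At a minimizer, $U_b(\Lambda,\cdot)\le0$ for all $b$. So $r\le6\Lambda$ there, and $z_b\ge c_b(\Lambda)-3\ge\Lambda/(4\gamma)-3$ for $b\le3N/4$. A far point is therefore at distance at least $12\Lambda$ from $X^*$. Any other unfinished point differs from every minimizer by at least $\Lambda/(5\gamma)$ in each of at least $N/8$ coordinates.
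\end{proof}

\section*{Section 4}

\begin{proof}[Proof of Lemma~\ref{compare}]
Let $\phi$ be the restriction of $f-f(x)$ to $[x,y]$, parametrized by length. Split the segment into equal cells of length $\delta\le c\min\{b/\sqrt a,b^2/r\}$, where $c$ is a small absolute constant. Put $\phi_i=\phi(i\delta)$ and $M_i=\max_{j\le i}|\phi_j|$. In one pass, take a batch at a uniformly random point of each cell. Let $S_i$ be $\delta$ times the sum of the first $i$ observed directional derivatives. Then $\E S_i=\phi_i$.

On one cell, $\phi'$ varies by at most $\delta$. So its variance there is at most $\delta\,\E|\phi'|=\int_{\rm cell}|\phi'|$. Since $\phi$ is unimodal and $1$-smooth, $\int_0^{i\delta}|\phi'|\le3M_i+\delta^2$. Hence
\[
\Var S_i\le\delta^2(3M_i+\delta^2)+2r\delta\le(b/8)^2(1+M_i/a).
\]
The medians $\tilde S_i$ of $O(L)$ passes therefore satisfy, w.h.p.\ and for all $i$,
\[
|\tilde S_i-\phi_i|\le\frac b4\Big(1+\frac{M_i}a\Big)\le\frac{a+M_i}{16}.
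\]

Stop at the first $i$ with $|\tilde S_i|\ge2a$. For all earlier $j$, the display gives $M_j<3a$, so the error is at most $b$. If we never stop, this is the third outcome.

Suppose we stop at $i$. The error is at most $a/4$ if $|\phi_i|\le3a$, and at most $|\phi_i|/12$ otherwise. So $\phi_i$ has the sign of $\tilde S_i$, and $|\phi_i|\ge a$. A negative sign gives a low point. A positive sign gives $f(y)\ge f(x)+a$, by unimodality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{trade}]
We use momentum with exponential waiting times, an idea from continuized acceleration \cite{E21,WW23}; see also \cite{ZC24}. We need two facts.

First, if $E$ is a standard exponential variable and $\psi$ is bounded and Lipschitz, then
\begin{equation}\label{exp}
\E\psi(E)-\psi(0)=\E\psi'(E),\qquad\Var\psi(E)\le4\,\E\psi'(E)^2 .
\end{equation}
The identity is integration by parts. The inequality follows by applying the identity to $(\psi-\psi(0))^2$ and using Cauchy--Schwarz.

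Second, let $M$ be a square-integrable martingale with $M_0=0$ and predictable variation $\langle M\rangle$. The Dubins--Savage inequality \cite{DS65} states that, for $s,s'>0$,
\[
\Pr(\exists k:\ M_k\ge s\langle M\rangle_k+s')\le1/(1+ss').
\]

\emph{The procedure.} Let $\Phi=f+P$, which is $3$-smooth. Put
\[
\eta=\frac13,\quad\omega=\frac\eta8,\quad\theta=\frac{\sqrt b}{2rL'},\quad\zeta=\eta+\frac\omega\theta,\quad K=\Big\lceil\frac A{\theta b}\Big\rceil .
\]
Here $4\le L'=O(L)$ is chosen so that $Ke^{-L'}\le1/20$. Then $\theta\le1/8$ and $\theta\zeta\le\eta/4$. Start at $x_0=z_0=x$. With independent standard exponentials $E_k$, iterate
\[
y_k=z_k+e^{-\theta E_k}(x_k-z_k),\qquad x_{k+1}=y_k-\eta\hat g_k,\qquad z_{k+1}=\Pi_{B(r)}(z_k-\zeta\hat g_k).
\]
Here $\hat g_k=g_k+\xi_k$ estimates $g_k=\nabla\Phi(y_k)$ from $\lceil20K/b\rceil$ batches. Stop at the first of these events:
\begin{enumerate}
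\item $P(x_k)\le4b$. Return $x_k$.
\item $P(x_{k+1})>A$. Return a point of $[x_k,x_{k+1}]$ at which $P=A$.
\item $k=K$. Return $x_K$.
\end{enumerate}
The cost is $O(K+K^2/b)$, as claimed. Sums below run over the steps that are executed.

\emph{Two potentials.} For all $y,e\in\R^d$ and $0\le s\le1$, smoothness gives
\begin{equation}\label{descent}
\Phi\big(y-s\eta(\nabla\Phi(y)+e)\big)\le\Phi(y)+\frac{s\eta}2\big(\|e\|^2-\|\nabla\Phi(y)\|^2\big).
\end{equation}
Let $v_k=\theta(z_k-y_k)$. The points $x_k,y_k,z_k,u$ lie in $B(r)$. So $\|v_k\|$ and $\theta\|z_k-u\|$ are at most $\sqrt b$. Define
\begin{gather*}
W_k=\Phi(x_k)+\frac{\theta^2}{2\omega}\|z_k-x_k\|^2,\qquad V_k=\Phi(x_k)+\frac\theta{2\zeta}\|z_k-u\|^2,\\
X_k=\Phi(y_k)-\Phi(x_k)-\ip{g_k}{v_k}-\frac\eta4\|g_k\|^2 .
\end{gather*}
Both $W_k$ and $V_k$ lie in $[\Phi(x_k),\Phi(x_k)+12b]$.

Unless event 2 occurs at step $k$, we have $x_{k+1}\in B(r)$. The projection then gives $\theta\|z_{k+1}-x_{k+1}\|\le\|v_k-\omega\hat g_k\|$ and $\|z_{k+1}-u\|\le\|z_k-u-\zeta\hat g_k\|$. Also $\|v_k\|\le\theta\|z_k-x_k\|$. Expand the squares, and use \eqref{descent} and $\|\hat g_k\|^2\le2\|g_k\|^2+2\|\xi_k\|^2$. This yields
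\begin{align}
W_{k+1}-W_k&\le X_k-\ip{\xi_k}{v_k}+\|\xi_k\|^2,\label{W}\\
V_{k+1}-V_k&\le X_k-\theta\ip{\xi_k}{z_k-u}+\|\xi_k\|^2-\theta\ip{g_k}{y_k-u}.\label{V}
\end{align}

\emph{Fluctuations.} Condition on the history before step $k$. Since $dy_k/dE_k=v_k$, \eqref{exp} gives $\E X_k=-\E\|g_k\|^2/12$. The derivative of $\Phi(y_k)-\eta\|g_k\|^2/4$ with respect to $E_k$ has size at most $\frac32\|g_k\|\sqrt b$. So \eqref{exp} also gives
\[
\Var X_k\le18b\,\E\|g_k\|^2+2b\,\E\|g_k\|^2=-240b\,\E X_k .
\]
By the Dubins--Savage inequality, the partial sums of $X_k$ from any stopping time onward stay below $4800b$, except with probability $1/20$.

Let $k^*$ be the first $k$ with $f(y_k)<f(x)-3A$, if there is one. By the last bound and the inequalities of Markov and Kolmogorov, all of the following hold with probability at least $1-6/20$:
\begin{itemize}
\item the partial sums of $X_k$ from $0$, and those from $k^*+1$, stay below $4800b$;
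\item the partial sums of $\ip{\xi_k}{v_k}$, and those of $\theta\ip{\xi_k}{z_k-u}$, stay in $[-b,b]$;
\item $\sum_k\|\xi_k\|^2\le b$;
\item every $E_k$ is at most $L'$, so that $\|y_k-x_k\|\le\sqrt b$.
\end{itemize}
Assume that they hold. By \eqref{W}, $\Phi(x_k)\le f(x)+O(b)$ for every iterate reached before event 2.

\emph{The three endings.} Event 1 gives (i) at once.

In event 2, write $x_{k+1}-x_k=-\eta(\nabla\Phi(x_k)+e)$. Then $\|e\|\le\|\xi_k\|+6\|y_k-x_k\|\le7\sqrt b$. By \eqref{descent}, the returned point has $\Phi\le f(x)+O(b)$. It also has $P=A$, which gives (ii).

In event 3, we have $4b<P(x_k)\le A$ for all $k<K$. Since $P$ is nonnegative and $2$-smooth, $\sqrt P$ is $1$-Lipschitz. Hence $b<P(y_k)\le2A$.

If $k^*$ exists, then $\Phi(y_{k^*})\le f(x)-A$. By \eqref{descent}, $W_{k^*+1}\le f(x)-A+O(b)$. Summing \eqref{W} from $k^*+1$ gives $f(x_K)\le W_K\le f(x)-A+O(b)$.

If $k^*$ does not exist, then $f(y_k)\ge f(u)$ for all $k$. By \eqref{qc} and the convexity of $P$, we get $\ip{g_k}{y_k-u}\ge P(y_k)>b$. Summing \eqref{V} gives
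\[
f(x_K)\le V_K\le f(x)+O(b)-K\theta b\le f(x)-A+O(b).
\]
In both cases (ii) holds.
\end{proof}

\end{document}
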